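\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\htheta}{\widehat{\theta}}

\title{A short proof and the range of validity of the chi-square limit of
blockwise empirical likelihood ratios in model-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Kolei and Marbac test a model-based clustering by computing one empirical
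likelihood ratio on each of many blocks of data, with a growing number of moment
conditions and a parameter estimated on the whole sample. Their main theorem says
that the joint distribution function of these ratios approaches that of independent
chi-square variables. We give a short and elementary proof of this limit. It needs no
expansion of the Lagrange multipliers, no inversion of an empirical covariance matrix
and no Berry--Esseen theorem. The proof also shows that the original statement needs
a correction. Under exactly the original assumptions, the limit holds after an
explicit shift is subtracted from the ratios. As soon as the number of blocks grows,
it holds for the ratios themselves if and only if this shift is negligible. This is the
case in a range of tuning parameters strictly larger than the one reached by the
original estimates, and containing the recommended values. A two-component mixture
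fitted by maximum likelihood satisfies all the original assumptions and violates the
original conclusion.\\
\textbf{keywords:} Clustering; Empirical likelihood; Goodness-of-fit; Growing number
of equations; Lindeberg method; Mixture models.
\end{abstract}

\section{Introduction}

A finite mixture model attaches to each observation a vector of posterior
probabilities of classification. \citet{EM} proposed to validate a clustering by
testing whether this vector has the distribution that the fitted model predicts. They
express the null hypothesis through $p\approx n^{\kappa}$ moment conditions, where $n$
is the sample size. These conditions involve an estimator that converges at rate
$n^{-\tau}$. To neutralize its effect, they follow \citet{Braun} and cut the sample into
$B$ blocks of size about $n^{\rho}$, with $\rho<2\tau$. One empirical likelihood ratio is
computed per block. Their Theorem~1 asserts that the distribution function of the
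resulting $B$-dimensional vector is uniformly close to that of $B$ independent
$\chi^2_p$ variables.

For a single ratio, such limits are well understood. The case of fixed $p$ is treated
in \citet{Owen}. \citet{HMV} let $p$ grow, \citet{PS} allow the growing family of
constraints to be estimated, and \citet{SX} reach faster growth under sub-Gaussian
tails. These results do not cover a growing number of ratios, and the only argument we
know for that case is the one in \citet{EM}. It locates the Lagrange multiplier of each
block, expands it, controls the inverse of the empirical covariance matrix, and bounds
three remainders over all the blocks. It then applies the multivariate Berry--Esseen
theorem of \citet{Bentkus}.

Two steps of that argument require more than what is assumed. First, the effect of
estimating the parameter is bounded there by
$O_\Pb(n^{-\tau+\rho/2+\kappa/2}[n^{\kappa}+\ln^{1/2}n])$. This bound vanishes only if
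$\rho+3\kappa<2\tau$, whereas the assumption is $\rho<2\tau$. Second, the Berry--Esseen
bound concerns one block, and $B$ times this bound need not vanish when $\rho$ is close
to its lower limit $2/3$. We shall see that the second step can be repaired at no
cost, but that the first cannot: \emph{as printed, the theorem is false}
(Example~\ref{ex:counter}).

In this paper, we keep the original assumptions and prove that the chi-square limit
holds up to an explicit shift. The original conclusion follows whenever the shift is
negligible, in particular if $\rho+\kappa/2<\min(2\tau,\tau+1/2)$. Conversely, apart
from the degenerate case of a single block, the original conclusion forces the shift
to be negligible. Thus, with a growing number of blocks, our proof gives the
conclusion of \citet[Theorem~1]{EM} in every situation where it is true.

The proof has two main steps. The first one compares the dual objective of the
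empirical likelihood with one quadratic function on one fixed ball, so that the
multipliers never have to be expanded. The second one is a replacement argument with a
logistic test function. Because this function dominates its own derivatives, we obtain
a \emph{relative} error on the tail probability of each block, and relative errors do
not add up across independent blocks. These two steps prove the theorem for
$\rho+\kappa<2\tau$, which already contains the range $\rho+3\kappa<2\tau$. A third step,
based on sampling without replacement, identifies the shift and is needed only beyond
that range.

Several ingredients are borrowed. Comparing the dual objective with a quadratic is the
approach of \citet[Remark~2.7]{HMV}. The treatment of the cubic term by the
Cauchy--Schwarz inequality, and the perturbation bound for the covariance matrix, are
found in \citet[Sections~4 and~6]{PS}. The replacement method is due to
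\citet{Lindeberg}. Our test function is a relative of the smooth maximum, whose
self-bounding derivatives are exploited by \citet{Chatterjee} and \citet{CCK}. Relative
errors for quadratic forms are studied, under exponential moments, by \citet{FLS}. The
link between relative tail errors and products of probabilities is used by
\citet[Lemma~2.1]{CC}, in the direction opposite to ours. No result of these papers is
invoked below.

Section~\ref{sec:proc} recalls the testing procedure. Section~\ref{sec:theo} states the
limit theorem, its converse and the counterexample. Section~\ref{sec:concl} concludes.
Complete proofs are in Appendices~\ref{app:main} and~\ref{app:tech}.

\paragraph{Notations.}
The symbol $\|\cdot\|$ stands for the absolute value, the Euclidean norm or the spectral
norm, and $\|\cdot\|_F$ for the Frobenius norm. As in \citet{EM},
$T^\dagger=\max_{b\le B}\|T_b\|$. A bar denotes an average over the whole sample. The
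distribution function of $\chi^2_p$ is $F$, and $\ell(s)=1/(1+e^{-s})$ is the logistic
function. Constants $C$ do not depend on $n$ or on the block, and inequalities are
meant for $n$ large enough. An event holds \emph{with high probability} if its
probability tends to one. We write $U_n\ll a_n$ if $U_n=O_\Pb(n^{-c}a_n)$ for some $c>0$.
This relation is unaffected by powers of $\ln n$.

\section{Goodness-of-fit testing by blockwise empirical likelihood}\label{sec:proc}

\subsection{Moment conditions on the posterior probabilities}

Let $X_1,\ldots,X_n$ be independent copies of $X$. A mixture density
$g_\theta=\sum_{k=1}^K\pi_kf_k$, whose parameter $\theta$ may be infinite-dimensional,
has posterior probabilities $c_\theta(x)=(\pi_kf_k(x)/g_\theta(x))_{k\le K}$. Given a
scoring function $\zeta$, the target $\theta^\star$ minimizes $\E\zeta(X;\theta)$ and the
estimator $\htheta$ minimizes $\sum_i\zeta(X_i;\theta)$. For functions
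$\varphi_{p,1},\ldots,\varphi_{p,p}$ on the simplex, let $\Psi(x;\theta)\in\R^p$ have
coordinates\footnote{In the corresponding formula of \citet{EM}, $c$ is evaluated at
$\theta^\star$. The distinction plays no role here: the proofs use only \eqref{eq:null}
and Assumptions~\ref{ass}, and in Example~\ref{ex:counter} the map $c_\theta$ does not
depend on $\theta$.}
\[
\psi_{p,j}(x;\theta)=\varphi_{p,j}(c_\theta(x))-\E_{g_\theta}[\varphi_{p,j}(c_\theta(X))].
\]
The null hypothesis $\mathcal H_0$ says that $c_{\theta^\star}(X)$ has the same law under
$g_{\theta^\star}$ as under the true distribution. We use it only through
\begin{equation}\label{eq:null}
\E\,\Psi(X;\theta^\star)=0 .
\end{equation}

\subsection{Empirical likelihood ratios on blocks}

Split $\{1,\ldots,n\}$ into blocks $I_1,\ldots,I_B$ of sizes $n_1,\ldots,n_B$, without
looking at the data. The statistic of block $b$ is
\[
Y_b=-2\ln\max\Big\{\prod_{i\in I_b}n_bw_i:\ w_i\ge0,\ \sum_{i\in I_b}w_i=1,\
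\sum_{i\in I_b}w_i\Psi(X_i;\htheta)=0\Big\},
\]
with $Y_b=+\infty$ if no weights are feasible. We put $Y=(Y_1,\ldots,Y_B)$.

As the minimizer of an empirical loss, $\htheta$ is a symmetric function of the sample.
Ties, if any, are understood to be broken regardless of the order of the observations.
This convention is unnecessary when the blocks are drawn uniformly at random.

\begin{definition}[Calibrated vector]
A random vector $T=(T_1,\ldots,T_B)$, depending on $n$, is \emph{calibrated} if
\[
\lim_{n\to\infty}\ \sup_{y\in\R^B}\Big|\Pb(T_1\le y_1,\ldots,T_B\le y_B)
-\prod_{b=1}^BF(y_b)\Big|=0 .
\]
\end{definition}

In these terms, the conclusion of \citet[Theorem~1]{EM} is that $Y$ is calibrated.

\section{Joint distribution of the empirical likelihood ratios}\label{sec:theo}

\subsection{Controlling the distribution over all the blocks}

We work under the six assumptions of \citet{EM}, in their original order. They bear on
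the covariance matrix
$\Sigma=\E[\Psi(X;\theta^\star)\Psi(X;\theta^\star)^\top]$, on the accuracy of the
estimator, on the size of the blocks, and on the moments and number of the constraints.

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}
\item\label{a:cov} The eigenvalues of $\Sigma$ stay in a fixed compact subset of
$(0,\infty)$.
\item\label{a:uniq} The minimizer $\theta^\star$ is unique.
\item\label{a:rate} For some $\tau>1/3$,
$\max_{i\le n}\|\Psi(X_i;\htheta)-\Psi(X_i;\theta^\star)\|=O_\Pb(p^{1/2}n^{-\tau})$.
\item\label{a:block} For some $\rho\in(2/3,2\tau)$, $\max_b|n_bn^{-\rho}-1|\to0$.
\item\label{a:mom} For some $q\ge4$ and $r\ge0$,
$\max_{j\le p}\E|\psi_{p,j}(X;\theta^\star)|^q\le Cp^r$.
\item\label{a:dim} $p=[n^\kappa]$, where $0<\kappa(1+r/q)<(\rho-1/q)/6$.
\end{enumerate}
\end{assumptions}

\begin{remark}
The list calls for two comments.
\begin{itemize}
\item \citet{EM} state Assumption~\ref{ass}-\ref{a:rate} as a rate $O_\Pb(n^{-\tau})$ for
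each coordinate, and Assumption~\ref{ass}-\ref{a:block} for each block. Their proofs use
both uniformly. The Euclidean bound above is the consequence recorded in their
Remark~1, and it is all that we need.
\item Necessarily $\rho\le1$, $\kappa<1/6$ and $B\sim n^{1-\rho}$. The case $\rho=1$ is
degenerate: it requires $\tau>1/2$ and leaves a single block.
\end{itemize}
\end{remark}

Define the standardized constraints and the shift by
\[
\xi_i=\Sigma^{-1/2}\Psi(X_i;\theta^\star),\qquad
\hxi_i=\Sigma^{-1/2}\Psi(X_i;\htheta),\qquad
\Delta_n=\Big\|\frac1n\sum_{i=1}^n\hxi_i\Big\|^2-\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|^2 .
\]

\begin{theorem}\label{thm:main}
Suppose that $\mathcal H_0$ and Assumptions~\ref{ass} hold.
\begin{enumerate}
\item[(a)] The vector $(Y_b-n_b\Delta_n)_{b\le B}$ is calibrated.
\item[(b)] The vector $Y$ is calibrated if
\begin{equation}\label{eq:cond}
n^\rho\Delta_n=o_\Pb\big(\sqrt{p/\ln n}\big).
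\end{equation}
\item[(c)] Condition \eqref{eq:cond} holds if
\begin{equation}\label{eq:range}
\rho+\kappa/2<\min(2\tau,\ \tau+1/2).
\end{equation}
\end{enumerate}
In the subrange $\rho+\kappa<2\tau$ of \eqref{eq:range}, $Y$ is calibrated even if
$\htheta$ is not symmetric.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}, and its outline is as follows.

\begin{proof}[Sketch of proof of Theorem~\ref{thm:main}]
Let
\[
Z_b=n_b^{-1/2}\sum_{i\in I_b}\xi_i,\qquad \hZ_b=n_b^{-1/2}\sum_{i\in I_b}\hxi_i .
\]
The vector $(\|Z_b\|^2)_b$ is calibrated, and it remains so after any perturbation that
is uniformly $o_\Pb(\sqrt{p/\ln n})$. Within this tolerance, $Y_b$ equals $\|\hZ_b\|^2$,
which in turn equals $\|Z_b\|^2+n_b\Delta_n$.
\end{proof}

\subsection{Necessity of the condition on the shift}

The results of this subsection are not used to prove Theorem~\ref{thm:main}. They show
that \eqref{eq:cond} can be neither weakened nor deduced from Assumptions~\ref{ass}.

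\begin{theorem}\label{thm:conv}
Suppose that $\mathcal H_0$ and Assumptions~\ref{ass} hold with $\rho<1$. If $Y$ is
calibrated, then \eqref{eq:cond} holds.
\end{theorem}

The next example is a blockwise form of the loss of degrees of freedom described by
\citet{Fisher}. It uses a mixture with logistic posterior probabilities, of the type
considered by \citet{Anderson}.

\begin{example}[All the assumptions hold and $Y$ is not calibrated]\label{ex:counter}
Let $K=2$ and $\mathcal X=\mathbb Z\setminus\{0\}$. The parameter is an arbitrary
probability mass function $g$ on $\mathcal X$, and the components are given by
$\pi_1f_1=\ell g$ and $\pi_2f_2=(1-\ell)g$. The mixture is $g$ itself, and its posterior
probabilities are $c(x)=(\ell(x),1-\ell(x))$. Let the true distribution be
$g^\star(j)=g^\star(-j)=1/(2j(j+1))$ for $j\ge1$, and use maximum likelihood. Then
$g^\star$ is the unique minimizer of the Kullback--Leibler loss, $\mathcal H_0$ holds, and
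the estimator is the empirical mass function.

Each point $c(x)$ is isolated in $c(\mathcal X)$. Hence there are bounded continuous
functions $\varphi_{p,j}=\varphi_j$ with
\[
\varphi_j(c(x))=\sqrt{j(j+1)}\,\big(\ind_{\{x=j\}}-\ind_{\{x=-j\}}\big).
\]
These variables are centered and orthonormal under $g^\star$, so that
\[
\Sigma=\Id,\qquad \hxi_i=\xi_i-\bar\xi,\qquad \Delta_n=-\|\bar\xi\|^2 .
\]
We have $|\psi_{p,j}|\le3p$ for every value of the parameter, so
Assumption~\ref{ass}-\ref{a:mom} holds with $q=r=4$. Take
\[
\tau=0.499,\qquad\rho=0.99,\qquad\kappa=0.05,
\]
and $[n^{1-\rho}]$ blocks whose sizes differ by at most one.
Assumptions~\ref{ass}-\ref{a:block} and~\ref{ass}-\ref{a:dim} hold because $0.99<0.998$
and $0.1<0.74/6$. The coordinates of $\xi_i$ are bounded by $\sqrt n$, and
$e^s\le1+s+s^2$ on $[-1,1]$. Thus each coordinate $\bar\xi^{(j)}$ of $\bar\xi$ satisfies
$\E\exp(\pm\sqrt n\,\bar\xi^{(j)})\le(1+1/n)^n\le e$, and
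$\max_{j\le p}|\bar\xi^{(j)}|=O_\Pb(n^{-1/2}\ln n)$. This gives
Assumption~\ref{ass}-\ref{a:rate}, even in its uniform coordinatewise form.

The variable $n\|\bar\xi\|^2$ has mean $p$ and variance at most
$2p+\E\|\xi_1\|^4/n\le2p+2p^3/n=O(p)$. Therefore
\begin{equation}\label{eq:exshift}
n_1\Delta_n/\sqrt p=-(1+o_\Pb(1))\,n^{\rho+\kappa/2-1},
\end{equation}
which tends to $-\infty$ because $\rho+\kappa/2=1.015$. By Theorem~\ref{thm:main}(a),
$(Y_1-n_1\Delta_n-p)/\sqrt p=O_\Pb(1)$. Hence $\Pb(Y_1\le p)\to1$, while $F(p)\to1/2$. The
conclusion of \citet[Theorem~1]{EM} fails already for the first coordinate.
\end{example}

In this model $\|\bar\xi\|=O_\Pb(\sqrt{p/n})$, so Assumption~\ref{ass}-\ref{a:rate}, as we
state it, also holds with $\tau=1/2$. For all admissible $\rho$ and $\kappa$,
\eqref{eq:exshift} and the two theorems show that $Y$ is calibrated if and only if
$\rho+\kappa/2<1$. Thus \eqref{eq:range} is sharp at $\tau=1/2$.

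\section{Conclusion}\label{sec:concl}

The joint chi-square limit of blockwise empirical likelihood ratios follows from a
quadratic comparison on a ball and a replacement argument with relative error.
Estimating the parameter adds $n_b\Delta_n$ to the ratio of block $b$. The condition
$\rho<2\tau$ does not make this shift small compared with the standard deviation
$\sqrt{2p}$ of the ratio, which is why the original statement needs \eqref{eq:cond}.

The correction does not affect the tuning recommended by \citet{EM} for parametric
mixtures, since $\rho=3/4$, $\kappa=1/9$ and $\tau=1/2$ satisfy $\rho+\kappa<2\tau$. It
matters when the blocks are almost as large as the rate of the estimator allows.
Whenever $Y$ is calibrated, rejecting if $F(Y^\dagger)^B>1-\alpha$ gives a test of
asymptotic level $\alpha$. We have not examined the other aggregate statistics of
\citet{EM}, nor their local alternatives.

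\begin{thebibliography}{99}

\bibitem[Anderson(1979)]{Anderson}
J.~A. Anderson. Multivariate logistic compounds. \emph{Biometrika}, 66:17--26, 1979.

\bibitem[Bentkus(2003)]{Bentkus}
V.~Bentkus. On the dependence of the Berry--Esseen bound on dimension.
\emph{J. Statist. Plann. Inference}, 113:385--402, 2003.

\bibitem[Braun(1980)]{Braun}
H.~Braun. A simple method for testing goodness of fit in the presence of nuisance
parameters. \emph{J. Roy. Statist. Soc. Ser. B}, 42:53--63, 1980.

\bibitem[Chatterjee(2005)]{Chatterjee}
S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

\bibitem[Chernozhukov and Chetverikov(2026)]{CC}
V.~Chernozhukov and D.~Chetverikov. High-dimensional moderate deviations and Gaussian
bootstrap over rectangles. arXiv:2612.11551, 2026.

\bibitem[Chernozhukov et~al.(2013)]{CCK}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier
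bootstrap for maxima of sums of high-dimensional random vectors.
\emph{Ann. Statist.}, 41:2786--2819, 2013.

\bibitem[El~Kolei and Marbac(2025)]{EM}
S.~El~Kolei and M.~Marbac. Goodness-of-fit testing of the distribution of posterior
classification probabilities for validating model-based clustering.
arXiv:2511.04206, 2025.

\bibitem[Fang et~al.(2021)]{FLS}
X.~Fang, S.-H. Liu and Q.-M. Shao. Cram\'er-type moderate deviation for quadratic forms
with a fast rate. arXiv:2111.00679, 2021.

\bibitem[Fisher(1924)]{Fisher}
R.~A. Fisher. The conditions under which $\chi^2$ measures the discrepancy between
observation and hypothesis. \emph{J. Roy. Statist. Soc.}, 87:442--450, 1924.

\bibitem[Hjort et~al.(2009)]{HMV}
N.~L. Hjort, I.~W. McKeague and I.~Van~Keilegom. Extending the scope of empirical
likelihood. \emph{Ann. Statist.}, 37:1079--1111, 2009.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
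\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Laurent and Massart(2000)]{LM}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model
selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem[Lindeberg(1922)]{Lindeberg}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.

\bibitem[Marcinkiewicz and Zygmund(1937)]{MZ}
J.~Marcinkiewicz and A.~Zygmund. Sur les fonctions ind\'ependantes.
\emph{Fund. Math.}, 29:60--90, 1937.

\bibitem[Owen(2001)]{Owen}
A.~B. Owen. \emph{Empirical Likelihood}. Chapman \& Hall/CRC, 2001.

\bibitem[Peng and Schick(2013)]{PS}
H.~Peng and A.~Schick. Empirical likelihood approach to goodness of fit testing.
\emph{Bernoulli}, 19:954--981, 2013.

\bibitem[Shen and Xu(2026)]{SX}
X.~Shen and L.~Xu. An improved dimensional growth rate for empirical likelihood.
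arXiv:2612.22418, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the theorems}\label{app:main}

We use three classical inequalities.
\begin{itemize}
\item[(I1)] If $U_1,\ldots,U_m$ are independent, identically distributed and centered in
a Euclidean space, and $s\ge2$, then $\E\|\sum_iU_i\|^s\le C_sm^{s/2}\E\|U_1\|^s$, where
$C_s$ depends only on $s$. The scalar case follows from \citet{MZ}. For vectors, apply
it to $\langle N,U_i\rangle$ and average over a standard Gaussian vector $N$.
\item[(I2)] For $u\ge0$, $1-F\big((\sqrt p+u)^2\big)\le e^{-u^2/2}$
\citep[Lemma~1]{LM}.
\item[(I3)] The expectation of a continuous convex function of the sum of $m$ values
drawn from a finite list is no larger without replacement than with replacement
\citep[Theorem~4]{Hoeffding}.
\end{itemize}

We first extract from the assumptions the bounds that the lemmas need. The $\xi_i$ are
independent and centered, with identity covariance. By Jensen's inequality and
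Assumptions~\ref{ass}-\ref{a:cov} and~\ref{ass}-\ref{a:mom},
\begin{equation}\label{eq:mom}
\E\|\xi_i\|^q\le C\mu^q,\qquad\text{where }\mu=p^{1/2+r/q}.
\end{equation}
A standard Gaussian vector of $\R^p$ satisfies the same bound. Next,
\begin{equation}\label{eq:eps}
\varepsilon_n:=B^{2/q}\,p\,\mu^2\,n^{-\rho/2}\ll1 ,
\end{equation}
because $\rho>2/3$, $q\ge4$ and Assumption~\ref{ass}-\ref{a:dim} bound its exponent by
\[
\frac{2(1-\rho)}q+2\kappa\Big(1+\frac rq\Big)-\frac\rho2
<\frac{5/3-2\rho}{q}-\frac\rho6<\frac1{12}-\frac19<0 .
\]
Finally, let $D_i=\hxi_i-\xi_i$ and $\delta=\max_i\|D_i\|=O_\Pb(\sqrt p\,n^{-\tau})$. Since
$\kappa<\rho/2<\tau$,
\begin{equation}\label{eq:delta}
\delta\ll p^{-1/2}\qquad\text{and}\qquad
(\hZ-Z)^\dagger\le Cn^{\rho/2}\delta\ll\sqrt p .
\end{equation}

The three lemmas below hold under $\mathcal H_0$ and Assumptions~\ref{ass}, and are
proved in Appendix~\ref{app:tech}. Lemma~\ref{lem:chi} gives the chi-square limit
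together with the size of the perturbations that it tolerates.

\begin{lemma}\label{lem:chi}
Every random vector $T$ such that $\max_b|T_b-\|Z_b\|^2|=o_\Pb(\sqrt{p/\ln n})$ is
calibrated.
\end{lemma}

Take $T_b=\|Z_b\|^2$ and $y_b=4p$. By (I2), $F(4p)^B\ge1-Be^{-p/2}\to1$. Together with
\eqref{eq:delta}, this shows that with high probability
\begin{equation}\label{eq:Z}
Z^\dagger\le2\sqrt p\qquad\text{and}\qquad\hZ^\dagger\le3\sqrt p .
\end{equation}
Lemma~\ref{lem:el} replaces each ratio by a squared norm.

\begin{lemma}\label{lem:el}
We have $\max_b|Y_b-\|\hZ_b\|^2|\ll\sqrt p$.
\end{lemma}

Lemma~\ref{lem:shift} computes the effect of the estimator. It is the only place where
the symmetry of $\htheta$ is used.

\begin{lemma}\label{lem:shift}
We have $\max_b|\|\hZ_b\|^2-\|Z_b\|^2-n_b\Delta_n|\ll\sqrt p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the last assertion. If $\rho+\kappa<2\tau$, then
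$(\hZ-Z)^\dagger\le Cn^{\rho/2}\delta\ll1$. By \eqref{eq:Z},
$\max_b|\|\hZ_b\|^2-\|Z_b\|^2|\ll\sqrt p$. Lemmas~\ref{lem:el} and~\ref{lem:chi} then show
that $Y$ is calibrated.

In general, Lemmas~\ref{lem:el} and~\ref{lem:shift} give
$\max_b|Y_b-n_b\Delta_n-\|Z_b\|^2|\ll\sqrt p$, so (a) and (b) follow from
Lemma~\ref{lem:chi}. For (c), we use $\E\|\bar\xi\|^2=p/n$ and $\|\bar D\|\le\delta$ to get
\begin{equation}\label{eq:Delta}
\Delta_n=2\bar D^\top\bar\xi+\|\bar D\|^2=O_\Pb\big(p\,n^{-\tau-1/2}+p\,n^{-2\tau}\big).
\end{equation}
Under \eqref{eq:range}, this gives $n^\rho\Delta_n\ll\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $\epsilon>0$ and let $J=\lfloor\sqrt B\rfloor$, so that
$\ln J\sim\frac{1-\rho}2\ln n$. Write $G=1-F$. Define $y$ by $F(y)^J=1/2$, and let
$y'=y+\epsilon\sqrt{p/\ln n}$. Then $JG(y)\to\ln2$. Since $G(p)\to1/2$, (I2) gives
$p<y\le p+5\sqrt{p\ln n}$. The function $\ln G$ is concave on $(0,\infty)$, because
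$G(s)/F'(s)=\int_0^\infty(1+u/s)^{p/2-1}e^{-u/2}\,du$ decreases in $s$. Hence, for some
$c>0$,
\[
\ln\frac{G(y')}{G(y)}\le\frac{y'-y}{y-p}\,\ln\frac{G(y)}{G(p)}\le-c\epsilon .
\]
It follows that $F(y')^J\ge1/2+3\gamma$ for some $\gamma>0$ that does not depend on $n$.

Both $Y$ and $T=(Y_b-n_b\Delta_n)_b$ are calibrated. Fix an integer $k$ and choose $k$
disjoint groups of $J$ blocks. Let $M$ be the proportion of groups in which all
$T_b\le y$, and $M'$ the proportion in which all $Y_b\le y'$. Calibration, applied to
single groups and to pairs of groups, gives $\E M=1/2+o(1)$ and
$\E M'\ge1/2+3\gamma+o(1)$, and bounds both variances by $1/(4k)+o(1)$. If
$\Delta_n\min_bn_b>\epsilon\sqrt{p/\ln n}$, then $Y_b\le y'$ implies $T_b\le y$, so
$M'\le M$. By Chebyshev's inequality, this has probability at most
$1/(2k\gamma^2)+o(1)$. As $k$ is arbitrary,
$\Pb(\Delta_n\min_bn_b>\epsilon\sqrt{p/\ln n})\to0$. Exchanging $Y$ and $T$ gives the same
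result for $-\Delta_n$.
\end{proof}

\section{Proofs of the lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Choose a deterministic sequence $\eta$ with $1/\ln n\le\eta=o(1/\sqrt{\ln n})$ such that,
with high probability,
\begin{equation}\label{eq:close}
\max_b|T_b-\|Z_b\|^2|\le\eta\sqrt p/2 .
\end{equation}
For $t\in\R$, let $Q_b(t)=\Pb(\|Z_b\|>t)$ and $Q(t)=\Pb(\|N\|>t)$, where $N$ is standard
Gaussian in $\R^p$. For nonnegative quantities, write $a\preceq a'$ if
$a\le(1+o(1))a'+o(1/B)$ uniformly in $b$ and $t$. This relation is transitive.

\emph{Step 1: replacement with relative error.}
Let $\beta=\ln^3n$ and $h(z)=\ell\big(\sqrt{1+\beta^2\|z\|^2}-\beta t\big)$. Since
$\beta\eta\ge\ln^2n$,
\begin{equation}\label{eq:sandwich}
\ind_{\{\|z\|>t+\eta\}}-n^{-2}\le h(z)\le\ind_{\{\|z\|>t-\eta\}}+n^{-2}.
\end{equation}
The identity $\ell'=\ell(1-\ell)$ shows that $\ln\ell$ is $1$-Lipschitz and that
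$|\ell^{(k)}|\le C\ell$ for $k\le3$. Along a line traveled at unit speed,
$w\mapsto\sqrt{1+\|w\|^2}$ has the form $s\mapsto\sqrt{a^2+s^2}$ with $a\ge1$. It is
therefore $1$-Lipschitz, and its second and third derivatives are bounded by absolute
constants. Consequently, for $k=1,2,3$,
\[
e^{-\beta\|v\|}\le\frac{h(z+v)}{h(z)}\le e^{\beta\|v\|},\qquad
\Big|\frac{d^k}{ds^k}h(z+sv)\Big|\le C(\beta\|v\|)^k\,h(z+sv).
\]
Put $\tilde v=v\ind_{\{\beta\|v\|\le1\}}$. For all $z$ and $v$, we have
$h(z)\le e\,h(z+\tilde v)$ and
\begin{equation}\label{eq:taylor}
\big|h(z+\tilde v)-h(z)-\nabla h(z)^\top v-\tfrac12v^\top\nabla^2h(z)v\big|
\le C\beta^3\|v\|^3h(z).
\end{equation}
Indeed, this is Taylor's formula if $\beta\|v\|\le1$. Otherwise $\tilde v=0$, and the
left-hand side is at most $C(\beta\|v\|+\beta^2\|v\|^2)h(z)$.

For $i\in I_b$, let $v_i=\xi_i/\sqrt{n_b}$, and let the $v_i'$ be independent
$\mathcal N(0,\Id/n_b)$ vectors, independent of the data. The vectors $v_i$ and $v_i'$ have
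the same first two moments. By the Cauchy--Schwarz inequality and \eqref{eq:mom},
$\E\|v_i\|^3$ and $\E\|v_i'\|^3$ are at most
$C\sqrt p\,\mu^2n_b^{-3/2}\le C\varepsilon_n/n_b$. Hence \eqref{eq:taylor} gives
\[
|\E h(z+\tilde v_i)-\E h(z+\tilde v_i')|\le C\beta^3\varepsilon_n\,h(z)/n_b .
\]
Both expectations are at least $h(z)/e$, so they are within a factor
$1+C\beta^3\varepsilon_n/n_b$ of each other. We replace the $n_b$ summands one at a time,
conditionally on the others. This shows that $\E h(\sum_i\tilde v_i)$ and
$\E h(\sum_i\tilde v_i')$ are within a factor $\exp(C\beta^3\varepsilon_n)=1+o(1)$ of each
other. By Markov's inequality and $q\ge4$, the truncation alters one of the two sums
with probability at most
\[
C\beta^q\mu^qn_b^{1-q/2}\le C\beta^q\mu^qn_b^{-q/4}\le C\beta^q\varepsilon_n^{q/2}/B=o(1/B).
\]
In view of \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:step1}
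Q_b(t+\eta)\preceq Q(t-\eta)\qquad\text{and}\qquad Q(t+\eta)\preceq Q_b(t-\eta).
\end{equation}

\emph{Step 2: moving the threshold.}
Let $L=2\sqrt{\ln n}$. The density $f$ of $\|N\|$ satisfies
$(\ln f)'(s)=(p-1)/s-s\ge-5L$ for $0<s\le\sqrt p+2L$. Hence
$f(s)\le e^{15L\eta}f(s+3\eta)$ for all $s\le\sqrt p+L$. Moreover $L\eta\to0$, and
$Q(\sqrt p+L)\le n^{-2}$ by (I2). Integrating over $s>t$ gives $Q(t)\preceq Q(t+3\eta)$.
With \eqref{eq:step1}, this yields
\[
Q_b(t-\eta)\preceq Q(t-3\eta)\preceq Q(t)\preceq Q(t+3\eta)\preceq Q_b(t+\eta).
\]
Since $Q_b(t+\eta)\le Q_b(t-\eta)$, there is a sequence $\omega_n\to0$ such that
$|Q_b(t\pm\eta)-Q(t)|\le\omega_n(Q(t)+1/B)$ for all $b$ and $t$.

\emph{Step 3: multiplying over the blocks.}
For any $t_1,\ldots,t_B$, telescoping gives
\begin{equation}\label{eq:prod}
\Big|\prod_{b}\big(1-Q_b(t_b\pm\eta)\big)-\prod_b\big(1-Q(t_b)\big)\Big|
\le\omega_n\sum_b\Big(Q(t_b)+\frac1B\Big)\prod_{b'<b}\big(1-Q(t_{b'})\big)\le2\omega_n,
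\end{equation}
because $\sum_bQ(t_b)\prod_{b'<b}(1-Q(t_{b'}))=1-\prod_b(1-Q(t_b))\le1$. Suppose that all
$y_b\ge p/4$, and put $t_b=\sqrt{y_b}$. On the event \eqref{eq:close},
\[
\|Z_b\|\le t_b-\eta\ \Longrightarrow\ T_b\le y_b\ \Longrightarrow\ \|Z_b\|\le t_b+\eta .
\]
The $Z_b$ are independent, so \eqref{eq:prod} proves the required convergence uniformly
over $[p/4,\infty)^B$. If some $y_b<p/4$, both distribution functions are bounded by
their values at $(\max(y_b,p/4))_b$. By the previous case, these values are at most
$F(p/4)+o(1)=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:el}]
Let $S_b=n_b^{-1}\sum_{i\in I_b}\xi_i\xi_i^\top$ and
$V_b=n_b^{-1}(\sum_{i\in I_b}\|\xi_i\|^4)^{1/2}$. Define $\hS_b$ and $\hV_b$ in the same way
from the $\hxi_i$. We apply (I1) to $S_b$, and Jensen's inequality with exponent
$q/4\ge1$ to $n_b^{-1}\sum_{i\in I_b}\|\xi_i\|^4$. With \eqref{eq:mom}, this gives
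\[
\E\|S_b-\Id\|_F^{q/2}+\E V_b^{q/2}\le C\mu^qn_b^{-q/4}\le C(\varepsilon_n/p)^{q/2}/B .
\]
Summing over $b$ and using Markov's inequality and \eqref{eq:eps}, we get
\begin{equation}\label{eq:SV}
(S-\Id)^\dagger\ll1/p\qquad\text{and}\qquad V^\dagger\ll1/p .
\end{equation}
The triangle inequalities in $\ell^2$ and $\ell^4$ give
$|(u^\top\hS_bu)^{1/2}-(u^\top S_bu)^{1/2}|\le\delta$ for unit vectors $u$, and
$\hV_b^{1/2}\le V_b^{1/2}+\delta$. By \eqref{eq:delta}, it follows that
$(\hS-\Id)^\dagger\ll p^{-1/2}$ and $\hV^\dagger\ll1/p$.

For $\lambda$ in the ball $\|\lambda\|\le7\sqrt p$ and $i\in I_b$, put
$s_i=\lambda^\top\hxi_i/\sqrt{n_b}$. Uniformly in $b$ and $\lambda$,
\[
\sum_is_i=\lambda^\top\hZ_b,\qquad
\Big|\sum_is_i^2-\|\lambda\|^2\Big|\le49p\,(\hS-\Id)^\dagger\ll\sqrt p,\qquad
\Big(\sum_is_i^4\Big)^{1/2}\le49p\,\hV^\dagger\ll1 .
\]
Thus, with high probability, all the $|s_i|$ are at most $1/2$. The Cauchy--Schwarz
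inequality also gives $\sum_i|s_i|^3\ll\sqrt p$. Since $|2\ln(1+s)-2s+s^2|\le2|s|^3$ for
$|s|\le1/2$, the function $H_b(\lambda)=2\sum_i\ln(1+s_i)$ satisfies
\begin{equation}\label{eq:quad}
\max_b\sup_{\|\lambda\|\le7\sqrt p}
\big|H_b(\lambda)-(2\lambda^\top\hZ_b-\|\lambda\|^2)\big|\ll\sqrt p .
\end{equation}
By \eqref{eq:Z}, the quadratic function in \eqref{eq:quad} has maximum $\|\hZ_b\|^2$ on the
ball. It remains to check that, with high probability and for all $b$, the maximum of
$H_b$ on the ball is $Y_b$.

On the boundary sphere, the quadratic function is at most $42p-49p=-7p$. Hence
$H_b<0=H_b(0)$ there, and the maximum is attained at a critical point. At this point,
the weights $w_i=1/(n_b(1+s_i))$ satisfy $\sum_iw_i\hxi_i=0$, and therefore
$\sum_iw_i=\sum_iw_i(1+s_i)=1$. So they are feasible. Any feasible weights $w_i'$ satisfy
$\sum_iw_i'(1+s_i)=1$, and the arithmetic--geometric mean inequality gives
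$\prod_i(w_i'/w_i)\le1$. So the $w_i$ are optimal, and
$Y_b=-2\sum_i\ln(n_bw_i)=\max H_b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $R_b=n_b^{-1/2}\sum_{i\in I_b}(D_i-\bar D)$, so that
$\hZ_b-R_b=Z_b+\sqrt{n_b}\,\bar D$. Taking squared norms and using the identity in
\eqref{eq:Delta}, we get
\begin{equation}\label{eq:identity}
\|\hZ_b\|^2-\|Z_b\|^2-n_b\Delta_n
=2\sum_{i\in I_b}\bar D^\top(\xi_i-\bar\xi)+2\hZ_b^\top R_b-\|R_b\|^2 .
\end{equation}
Permuting the observations changes neither their joint law nor $\htheta$. We may
therefore suppose that the partition is uniformly random and independent of the data.
Given the data, each $I_b$ is then a sample without replacement.

Let $a_1,\ldots,a_n$ be functions of the data, and consider the event on which
\begin{equation}\label{eq:a}
\frac1n\sum_{i=1}^na_i^2\le2\qquad\text{and}\qquad\max_i|a_i|\le\min_b\sqrt{n_b}.
\end{equation}
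Put $A_b=n_b^{-1/2}\sum_{i\in I_b}(a_i-\bar a)$. On this event, (I3) and the inequality
$e^s\le1+s+s^2$ on $[-1,1]$ give
\[
\E[e^{\pm A_b}\mid X_1,\ldots,X_n]
\le\Big\{e^{\mp\bar a/\sqrt{n_b}}\Big(1\pm\frac{\bar a}{\sqrt{n_b}}+\frac2{n_b}\Big)\Big\}^{n_b}
\le e^2 .
\]
Hence $|A_b|>3\ln n$ has conditional probability at most $2e^2n^{-3}$.

If $\delta=0$, both sides of \eqref{eq:identity} vanish. Otherwise, we apply this bound to
each of the $p$ coordinates of $D_i/\delta$, and to $a_i=\bar D^\top\xi_i/\delta$. The first
$p$ sequences are bounded by one, so they satisfy \eqref{eq:a}. The last one satisfies
\eqref{eq:a} with high probability by \eqref{eq:SV}, because
$n^{-1}\sum_ia_i^2\le S^\dagger$ and $a_i^2\le\|\xi_i\|^2\le n_bV_b$ for $i\in I_b$. Take a
union bound over these $B(p+1)=o(n^3)$ events. With high probability, for all $b$,
\[
\|R_b\|\le3\delta\sqrt p\,\ln n\qquad\text{and}\qquad
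\Big|\sum_{i\in I_b}\bar D^\top(\xi_i-\bar\xi)\Big|\le3\delta\sqrt{n_b}\,\ln n .
\]
By \eqref{eq:delta}, the first bound is $\ll1$ and the second is $\ll\sqrt p$. Inserting
them and \eqref{eq:Z} into \eqref{eq:identity} completes the proof.
\end{proof}

\end{document}
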